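# A SIMPLE PROOF THAT THE ACCELERATED GREEDY ALGORITHM IS OPTIMAL AMONG LOCAL ALGORITHMS, UP TO TIES

Claude

*Autonomous unpublished manuscript*

**Abstract :**

Minoux's optimality theorem concerns the local (LOCO) algorithms that return a greedy solution for every real submodular set function. It asserts that none of them needs fewer function evaluations than the accelerated, or lazy, greedy algorithm (AG). We give an elementary proof, based on one explicit set function and a count made separately for each element.

The comparison holds on every individual problem, with two provisos: (AG) stops as soon as none of its stored gains is positive, and its ties are suitably resolved. Three-element examples show that the comparison is false without either proviso. The worst-case form of the theorem follows with no proviso.

## I - INTRODUCTION

The greedy algorithm enlarges a set by repeatedly adding an element of largest gain. Minoux [1] observed that, for a submodular function, an old gain is an upper bound on the current one, so that only the most promising elements need be examined again. His main theoretical result (Theorem 3 of [1]) is that this method is optimal in a class of local algorithms.

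The only earlier proof that we know is the outline in [1]. It runs (AG) beside a cheaper competitor and takes the first level at which the competitor computes less. It then prescribes some gains of a new function, on which the competitor should fail. The existence of a submodular function with these gains is not verified. Moreover, a correct competitor can compute less at one level by having computed more at an earlier one (Example 3 below).

Both difficulties disappear if one first looks at the competitor alone. The sum of its stored gains, taken at the appropriate step, is itself a submodular function. The competitor cannot distinguish this function from the given one, and for this function its stored gains are exact. It must therefore refresh a stored gain whenever that gain is too large. Consequently it examines each element at least once between two successive examinations by (AG).

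The simplification is in the structure of the argument. A single formula replaces the extension problem, and the costs of levels are never compared. The proof uses only the definition of submodularity. Its one induction deals with a case not treated in [1], where ties allow the same greedy set to be reached in several orders.

The idea of deceiving the competitor with a second function comes from [1], as does the idea of forcing it to stop by a penalty. Our formula is modelled on the linear upper bounds of Nemhauser, Wolsey and Fisher [2]. Its submodularity is an instance of a classical fact about polynomials in 0-1 variables whose nonlinear coefficients are nonpositive (see [3]). The final count is the familiar one for points meeting disjoint intervals. Optimality up to the choices left open in an algorithm is also the form of the results of Dechter and Pearl [4] for A\*, and of Haghtalab et al. [5, Theorem 1] for lazy shortest paths. None of these results is needed below.

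Sections II and III describe the algorithms. Section IV contains the theorem and its proof, followed by the examples.

## II - GREEDY SOLUTIONS AND LOCAL ALGORITHMS

Let $E$ be a set of $n$ elements and let $f:\mathcal P(E)\to\mathbb R$. We write $X+e$ for $X\cup\{e\}$. The *gain* of $e\notin X$ at $X$ is $f(X+e)-f(X)$. The function $f$ is *submodular* if the gain of an element never increases when $X$ grows. We do not assume that $f$ is monotone or nonnegative.

Let $[B\subseteq X]$ be 1 if $B\subseteq X$, and 0 otherwise. Inspection of their gains shows that the following functions of $X$ are submodular, as are their nonnegative combinations:

$$c+\sum_{x\in X}w(x),\qquad -[B\subseteq X],\qquad -\max(0,|X|-p).$$

The standard greedy algorithm (SG) starts from $\emptyset$ and adds an element of largest gain as long as that gain is positive. A *greedy solution* is the final set of any run of (SG).

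**The class $\mathcal L$ of local (LOCO) algorithms**

(a) Start at step $k=0$ with $S^0=\emptyset$.

(b) At step $k$, compute $\Delta^k(e)=f(S^k+e)-f(S^k)$ for some elements $e\notin S^k$, possibly none. Each choice may depend on all the values seen so far.

(c) If none of these gains is positive, return $S^k$. Otherwise form $S^{k+1}$ by adding an element with the largest of them, and begin step $k+1$.

The value $f(\emptyset)$ is given, and a repeated evaluation of the same set is not counted. Thus each gain costs one evaluation of $f$.

An algorithm of $\mathcal L$ is *valid* if each of its runs, on each submodular function, returns a greedy solution. Nothing is required of the order in which the elements are added. Random or arbitrary choices are allowed.

An algorithm knows $f$ only through its evaluations. Hence a run, or an initial part of one, is also possible for any function that agrees with $f$ on $\emptyset$ and on the sets evaluated.

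## III - THE ACCELERATED GREEDY ALGORITHM

Each element carries a *label*, which is the last gain computed for it.

**Algorithm (AG)**

(a) Set $k=0$ and $S^0=\emptyset$. Give each $e\in E$ the label $\Delta^0(e)$.

(b) If no element outside $S^k$ has a positive label, return $S^k$. Otherwise select $e\notin S^k$ with the largest label.

(c) If that label was computed at step $k$, set $S^{k+1}=S^k+e$ and increase $k$ by one. Otherwise replace the label by $\Delta^k(e)$. In both cases go to (b).

A *run* of (AG) may resolve the ties in (b) in any way.

**Remark :** The listing in [1] differs from this one in two respects. It resolves a tie in favour of an element that has just been recomputed. It also keeps recomputing until a largest label is current, even when no label is positive. It therefore performs a run of (AG), possibly followed by some evaluations that cannot change the solution.

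**Theorem 1** (Minoux) **:** *(AG) is a valid algorithm of $\mathcal L$.*

**Proof :** By submodularity, labels are upper bounds on current gains. So a largest label that is current is a largest gain, and if no label is positive then no gain is positive. Each step is finite, since it recomputes each label at most once. $\square$

## IV - OPTIMALITY OF THE ACCELERATED GREEDY ALGORITHM

**Theorem 2 :** *Let (A) be a valid algorithm of $\mathcal L$, and consider any run of (A) on a submodular function $f:\mathcal P(E)\to\mathbb R$. Some run of (AG) on $f$ adds the same elements in the same order and computes, for each $e\in E$, at most as many gains of $e$ as (A) does. In particular, it makes at most as many evaluations of $f$.*

**Proof :** Let $S^0,\dots,S^r$ be the successive solutions of (A), with $S^{k+1}=S^k+a_k$. Put $g_k=\Delta^k(a_k)>0$ for $k<r$, and $g_r=0$. Fix $K>0$ larger than every gain of $f$.

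For $e\in E$, let $u_k(e)$ be the last gain of $e$ computed by (A) during steps $0,\dots,k$, or $K$ if there is none. Then $u_k(e)$ is nonincreasing in $k$, and $u_k(a_i)=g_i$ for $k\ge i$. For $e\notin S^k$ we have $u_k(e)\ge\Delta^k(e)$, with equality if (A) computes $\Delta^k(e)$.

**1) A function for which the stored gains are exact.** Define

$$h(X)=f(\emptyset)+\sum_{x\in X}u_{m(X)}(x),\qquad\text{where } m(X)=\max\{k\le r:\ S^k\subseteq X\}. \tag{1}$$

This function is submodular, because telescoping gives

$$h(X)=f(\emptyset)+\sum_{x\in X}u_0(x)-\sum_{k=1}^{r}\sum_{x\in E}\bigl(u_{k-1}(x)-u_k(x)\bigr)\,[S^k+x\subseteq X].$$

Since $u_k(a_i)=g_i$ for $k\ge i$, formula (1) yields

$$h(S^k)=f(S^k),\qquad h(S^k+e)=f(S^k)+u_k(e)\quad(e\notin S^k). \tag{2}$$

Thus $h$ agrees with $f$ on every set evaluated, and the given run is also a run of (A) on $h$.

**2) No stored gain exceeds the accepted gain.** We claim that

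$$u_k(e)\le g_k\qquad(0\le k\le r,\ e\notin S^k). \tag{3}$$

By (2), this says that the run is a greedy run for $h$. It holds for $k=r$, since $S^r$ is a greedy solution for $h$. For $k<r$ an argument is needed, because validity concerns only the final set.

Suppose that (3) first fails at $t<r$, with $e\notin S^t$ and $u_t(e)>g_t$. Then $e\ne a_t$, so $e\notin S^{t+1}$. Take $M>0$ larger than every gain of $h$, and consider the submodular function

$$h(X)-M\max(0,|X|-t-1).$$

On this function (A) can repeat steps $0,\dots,t$, and it must then return $S^{t+1}$. By validity, (SG) can reach this set through a chain $\emptyset=X_0\subset\dots\subset X_{t+1}=S^{t+1}$. The penalty vanishes on sets of at most $t+1$ elements, so

$$|X_i|=i,\qquad h(X_{i+1})\ge h(X_i+x)\qquad(i\le t,\ x\notin X_i). \tag{4}$$

If $S^j\not\subseteq X$ and $x\notin X\cup S^j$, then $m(X+x)=m(X)\le j-1$. In that case (1) gives

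$$h(X+x)-h(X)\ge u_{j-1}(x). \tag{5}$$

We show by induction that $h(X_i)\ge h(S^i)$ for $i\le t$, the case $i=0$ being clear. Assume it for some $i<t$, and let $j\le i$ be the largest index with $a_j\notin X_i$.

- If $S^j\subseteq X_i$, then $X_i+a_j=S^{i+1}$.
- Otherwise, by (5), the gain of $a_j$ at $X_i$ for $h$ is at least $u_{j-1}(a_j)\ge g_j\ge u_j(a_i)\ge g_i$. The middle inequality is (3) at step $j<t$.

In both cases $h(X_i+a_j)\ge h(S^{i+1})$, and (4) completes the induction.

Now (4), together with (5) for $j=t+1$, gives

$$h(X_{t+1})\ge h(X_t+e)\ge h(S^t)+u_t(e)>h(S^t)+g_t=h(S^{t+1}).$$

This contradicts $X_{t+1}=S^{t+1}$ and proves (3).

**3) The count.** Run (AG) on $f$, resolving ties at each step $k<r$ in favour of $a_k$. Suppose that it has reached $S^k$.

If $k<r$, the label of $a_k$ remains at least $g_k>0$. So (AG) does not stop, and any other element that it selects has a label greater than $g_k$. If $k=r$, any selected element has a label greater than $0=g_r$. A label greater than $g_k$ is never current, since $\Delta^k(e)\le u_k(e)\le g_k$. Hence (AG) adds $a_k$ if $k<r$ and stops if $k=r$. It therefore follows the same sets as (A).

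Fix $e\in E$. Both algorithms compute its gain at step 0, since $u_0(e)\le g_0<K$. Let $j<k$ be two successive steps at which (AG) computes its gain. Then (A) computes its gain at some step of the interval $(j,k]$. This is clear if $e$ is the element added at step $k$. Otherwise (AG) selected $e$ with the label $\Delta^j(e)>g_k$, so that

$$u_j(e)\ge\Delta^j(e)>g_k\ge u_k(e),$$

and the value stored by (A) changed in that interval. These intervals are disjoint and do not contain 0, which proves the theorem. $\square$

Two consequences follow.

(a) If (AG) meets no tie on $f$, its run is unique. Its number of evaluations is then the minimum over all valid algorithms of $\mathcal L$.

(b) For $f(X)=\sqrt{|X|}$, all gains are positive and every old label exceeds every current gain. Every run of (AG) thus makes $n(n+1)/2$ evaluations, the most that an algorithm of $\mathcal L$ can make. By Theorem 2, so does every valid algorithm of $\mathcal L$. Hence none of them is cheaper on all problems, or cheaper in the worst case, than the listing of [1] exactly as printed, whatever rule it uses for ties.

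The proof in [1] aims at the problem-by-problem comparison and mentions neither of our provisos. The first two examples show that this comparison is false without them. We write $w(X)=\sum_{x\in X}w(x)$.

**Example 1 : the stopping test**

Give $a,b,c$ the weights $1,-1,-2$, and let $f(X)=w(X)-|X|(|X|-1)$. Algorithm (AG) returns $\{a\}$ after three evaluations. The listing of [1] goes on to compute $\Delta^1(b)=-3$ and $\Delta^1(c)=-4$, for a total of five. No tie occurs.

**Example 2 : ties**

Give $a,b,c$ the weights $4,4,2$, and let

$$f(X)=w(X)-3\,[\{a,b\}\subseteq X]-3\,[\{a,c\}\subseteq X].$$

There are two runs of (AG). One adds $a$ and then $b$, with $3+2+0=5$ evaluations. The other adds $b$ and then $c$, with $3+2+1=6$.

Let $f^*$ be obtained from $f$ by exchanging $a$ and $b$. The two functions agree on $\emptyset$ and on singletons, so a deterministic valid algorithm of $\mathcal L$ adds the same first element for both. By Theorem 2, it makes at least six evaluations on one of them, although five suffice. Thus no deterministic valid algorithm of $\mathcal L$ is optimal on every problem.

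**Example 3 : levels cannot be compared separately**

Give $a,b,c,d$ the weights $4,3,2,1$, and let $f(X)=w(X)-3\,[\{a,c\}\subseteq X]$. At its successive steps, (AG) makes $4,1,2,0$ evaluations. The variant of (AG) that recomputes every label at step 1 is also valid, and it makes $4,3,1,0$. A saving at one level, here step 2, therefore does not imply that an algorithm fails on some problem. This is why part 3) counts over intervals of steps.
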